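# Fermat Graph Laplacians: Sharp Spectral Rates, Sparse Graphs, and Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the spectrum of a graph Laplacian built from Fermat distances approaches its continuum limit. Consider $n$ samples from a smooth positive density on a closed $m$-dimensional manifold, and a bandwidth $h$. We prove that eigenvalues and eigenvectors converge with error $h^2+(n^{1/m}h)^{\chi-1+\epsilon}$, where $\chi\in[0,1/2]$ is the non-random fluctuation exponent of Euclidean first-passage percolation. This holds on the largest component of the graph whenever $h\to0$ and $nh^m\to\infty$. The best bandwidth gives the rate $n^{-\frac{2(1-\chi)}{(3-\chi)m}+\epsilon}\le n^{-\frac2{5m}+\epsilon}$. The rates known before were $n^{-\frac1{3m}+\epsilon}$ for eigenvalues and $n^{-\frac1{6m}+\epsilon}$ for eigenvectors. A lower bound on the flat torus shows that our eigenvalue exponent is exact for every bandwidth $n^{-a}$ with $0<a<1/m$. For these bandwidths the eigenvectors also converge uniformly at the same rate. We also prove pointwise consistency of the Fermat graph Laplacian, which had been posed as an open problem.

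## 1. Introduction

Laplacian eigenmaps (Belkin and Niyogi, 2003), diffusion maps (Coifman and Lafon, 2006) and spectral clustering describe a point cloud through the first eigenvectors of a neighborhood graph. The outcome depends on the metric that defines the neighborhoods. *Fermat distances* are shortest-path metrics in which each step costs a power $p>1$ of its length, so that travel through dense regions is cheap. They were introduced in probability as Euclidean first-passage percolation (Howard and Newman, 1997, 2001). On samples from a manifold they converge to a density-weighted geodesic distance (Hwang et al., 2016; Groisman et al., 2022; Fernández et al., 2023).

For graphs built from a deterministic metric, spectral convergence is well understood. Rates were obtained by García Trillos et al. (2020) and Calder and García Trillos (2022). They were sharpened, using estimates in negative Sobolev norms, by Armstrong and Venkatraman (2023), García Trillos, Li and Venkatraman (2025) and Divol (2026). These results do not cover Fermat graphs, in which each edge depends on many sample points.

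The closest earlier work is that of García Trillos, Little, McKenzie and Murphy (2024), cited below as [GLMM]. They show that the discrete Fermat distance has relative error $O(t)$ at scales $t\gtrsim n^{-1/(3m)+\epsilon}$. With a bandwidth of this size they bound the eigenvalue error by $n^{-1/(3m)+\epsilon}$. They obtain the same bound for the *squared* $L^2$ error of the Fiedler vector (Theorems 3.3 and 3.5 of the July 2023 arXiv version). Their graphs have degrees above $n^{2/3}$, and they leave pointwise consistency open.

The true rate turns out to depend on the exponent $\chi$ with which the mean passage time departs from linear growth. Howard and Newman (2001) proved $\chi\le1/2$, and the predicted value in the plane is $1/3$. Bounds below $1/2$ are now known for models that integrate a bounded local weight along curves (Basu et al., 2026; Armstrong and Bou-Rabee, 2026). The Fermat model is not of that form, and we do not use those bounds.

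### 1.1 Summary of Contributions

First, we improve the eigenvalue and eigenvector rates to $n^{-\frac{2(1-\chi)}{(3-\chi)m}+\epsilon}$, which is at most $n^{-\frac2{5m}+\epsilon}$. We prove a matching lower bound for eigenvalues, whatever the value of $\chi$.

Second, we require only that the typical degree tends to infinity, however slowly. This includes disconnected graphs, on which no uniform metric approximation at scale $h$ holds.

Third, we measure eigenvector errors in the energy norm and, for polynomial bandwidths, in the supremum norm. We also establish pointwise consistency.

#### 1.1.1 Outline of Paper

Sections 2 and 3 contain the definitions and results. Section 4 proves a metric estimate, Section 5 the spectral upper bounds, and Section 6 the lower bound. Section 7 lists open questions. The Appendix treats the homogeneous percolation model.

## 2. Background

| Notation | Meaning |
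|---|---|
| $\mathcal M\subset\mathbb R^D$, $m$, $g$ | manifold, its dimension, its induced metric |
| $\nu$, $\rho$ | sampling measure and its density |
| $\mathcal X_n=\{x_1,\dots,x_n\}$ | i.i.d. sample from $\nu$ |
| $\ell$, $d$ | discrete and continuum Fermat distances |
| $B(x,t)$ | closed ball for $d$ |
| $h$, $R=n^{1/m}h$ | bandwidth, and bandwidth in units of the sample spacing |
| $\omega_m$ | volume of the unit ball of $\mathbb R^m$ |

### 2.1 Fermat Distances

Let $Q$ be a unit-rate Poisson process in $\mathbb R^m$. For $x,y\in\mathbb R^m$ set
$$T(x,y)=\mu^{-1}\inf\sum_i|z_i-z_{i-1}|^p,$$
where the infimum is over finite paths from $x$ to $y$ with interior vertices in $Q$. The time constant $\mu\in(0,\infty)$ of Howard and Newman (1997) is chosen so that $\mathbb ET(0,re_1)/r\to1$. Define
$$Y(x,y)=T(x,y)-|x-y|,\qquad \beta(r)=\mathbb EY(0,re_1),\qquad \chi=\limsup_{r\to\infty}\frac{\log(1+|\beta(r)|)}{\log r}.$$

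On $\mathcal M$, the *cost* of a path is $\mu^{-1}n^{(p-1)/m}\sum_i|z_i-z_{i-1}|^p$, with lengths measured in $\mathbb R^D$. The discrete Fermat distance $\ell(x,y)$ is the least cost of a path from $x$ to $y$ with interior vertices in $\mathcal X_n$. The continuum Fermat distance $d$ is the geodesic distance of $g_p=\rho^{-2(p-1)/m}g$.

In the notation of [GLMM], $\ell=\tilde\ell_p^p/\mu$ and $d=\mathcal L_p^p$. Dividing by $\mu$ only rescales the bandwidth and the eigenvalues by constants.

### 2.2 Discrete Laplace Operators

Let $\Gamma$ be the graph on $\mathcal X_n$ with weights $W_{ij}=\mathbf 1\{\ell(x_i,x_j)\le h\}$, and let $\mathcal G$ be its largest component. For $u:\mathcal G\to\mathbb R$ write $u_i=u(x_i)$. The random walk Laplacian and the degrees are
$$(\Delta_\Gamma u)_i=\frac{2(m+2)}{h^2}\,\frac{\sum_jW_{ij}(u_i-u_j)}{\sum_jW_{ij}},\qquad \mathbf m_i=\frac1{\omega_mnh^m}\sum_jW_{ij}.$$
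With all sums over $\mathcal G$, put
$$\langle u,u'\rangle=\frac1n\sum_i\mathbf m_iu_iu_i',\qquad \mathcal E(u,u')=\langle\Delta_\Gamma u,u'\rangle=\frac{m+2}{\omega_mn^2h^{m+2}}\sum_{i,j}W_{ij}(u_i-u_j)(u'_i-u'_j).$$
We write $\|u\|^2=\langle u,u\rangle$, $\mathcal E(u)=\mathcal E(u,u)$ and $\|u\|_{H^1}^2=\|u\|^2+\mathcal E(u)$. The eigenvalues of $\Delta_\Gamma$ are $\hat\lambda_1\le\hat\lambda_2\le\cdots$, with orthonormal eigenvectors $\psi_j$. By convention $\hat\lambda_j=0$ for $j>\#\mathcal G$.

### 2.3 Continuum Laplace Operators

The density of $\nu$ with respect to the volume of $g_p$ is $\rho_p=\rho^p$. The limit operator, denoted $\Delta_{2,p}$ in [GLMM], is
$$\Delta f=-\rho_p^{-2}\operatorname{div}_p(\rho_p^2\nabla_pf),$$
with divergence and gradient taken in $g_p$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$, and its eigenfunctions $f_j$ are orthonormal in $L^2(\rho_p\,d\nu)$.

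For smooth $f$ let $J_f(x,y)=\frac{m+2}{\omega_mh^{m+2}}(f(x)-f(y))$. Taylor expansion in normal coordinates for $g_p$, in which odd terms integrate to zero, gives
$$\frac{\nu(B(x,h))}{\omega_mh^m}=\rho_p(x)+O(h^2),\qquad 2\int_{B(x,h)}J_f(x,y)\,d\nu(y)=\rho_p(x)\Delta f(x)+O(h^2).\tag{1}$$

## 3. Set-up and Main Results

### 3.1 Notation and Assumptions

**Assumption 3.1.** $\mathcal M$ is a smooth, compact, connected submanifold without boundary, of dimension $m\ge2$. The density $\rho$ is smooth and positive, and $p>1$.

This assumption holds throughout. Constants $c,C$ may depend on $\mathcal M,\rho,p$ and other fixed parameters, but not on $n$ or $h$. An event holds *with overwhelming probability (w.o.p.) in $r$* if it fails with probability at most $C_qr^{-q}$ for every $q$. A bandwidth is *polynomial* if $n^{-a_1}\le h\le n^{-a_2}$ for fixed $0<a_2\le a_1<1/m$.

### 3.2 Statements of Main Results

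**Theorem 3.2 (Eigenvalues).** *Fix $k\ge1$ and $s\in(\chi,1)$, and put*
$$\delta=h^2+R^{s-1}.$$
*There are $C,\delta_0>0$ such that, if $\delta\le\delta_0$, then w.o.p. in $R$ we have $\#\mathcal G\ge(1-\delta)n$ and*
$$|\hat\lambda_j-\lambda_j|\le C\delta\qquad(j\le k).$$

**Theorem 3.3 (Eigenvectors and Pointwise Consistency).** *In the setting of Theorem 3.2, w.o.p. in $R$ the orthonormal eigenfunctions can be chosen so that*
$$\|\psi_j-f_j\|_{H^1}\le C\delta\qquad(j\le k).$$
*If the bandwidth is polynomial and $f$ is a fixed smooth function, then w.o.p. we also have $\mathcal G=\mathcal X_n$ and*
$$\max_i|\psi_j(x_i)-f_j(x_i)|\le C\delta\quad(j\le k),\qquad\max_i|\Delta_\Gamma f(x_i)-\Delta f(x_i)|\le C\delta/h.$$

**Theorem 3.4 (Optimality).** *Let $\mathcal M=\mathbb R^m/\mathbb Z^m$, embedded isometrically in $\mathbb R^{2m}$ as a product of circles, and let $\rho=1$. If $h=n^{-a}$ with $0<a<1/m$, then*
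$$\limsup_{n\to\infty}\frac{\log\mathbb E|\hat\lambda_2-\lambda_2|}{\log n}=-\min\Big\{2a,\ (1-\chi)\Big(\frac1m-a\Big)\Big\}.$$

Balancing the two terms, and using $\chi\le1/2$, gives the following.

**Corollary 3.5.** *Let $\epsilon>0$. For $h=n^{-\frac{1-\chi}{(3-\chi)m}}$, the errors of the eigenvalues, and of the eigenvectors in the energy and supremum norms, are w.o.p. $O\big(n^{-\frac{2(1-\chi)}{(3-\chi)m}+\epsilon}\big)$. On the torus, no $a\in(0,1/m)$ gives a better eigenvalue exponent. The explicit choice $h=n^{-\frac1{5m}}$ gives errors $O\big(n^{-\frac2{5m}+\epsilon}\big)$.*

**Remark 3.6.** The graph $\Gamma$ has the same components as the Euclidean graph of radius $(\mu hn^{-(p-1)/m})^{1/p}$. It is therefore connected with high probability once $nh^m\ge C(\log n)^p$, and the theorems then apply to the full graph. When $\Gamma$ is disconnected, zero is a multiple eigenvalue, so passing to a component is necessary.

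**Remark 3.7.** The pointwise error tends to zero for $h=n^{-a}$ with $0<a<\frac{1-\chi}{(2-\chi)m}$. This includes every $a<\frac1{3m}$, and answers the question of [GLMM] throughout their range.

**Remark 3.8.** The optimal exponent is at most $\frac2{3m}$. For $m\ge3$, Fermat eigenvalues on the torus thus converge more slowly than the rate $n^{-2/(m+4)}$ that Euclidean graphs attain up to logarithms (García Trillos, Li and Venkatraman, 2025). This supports the proposal in [GLMM] to use density-normalized Euclidean graphs.

## 4. Discrete-to-Continuum Approximation of Fermat Distances

Because $p>1$, subdividing a leg of a path in $\mathbb R^m$ lowers its cost. If the polygonal line of a path through $Q$ visits $y_0,\dots,y_l$ in order, its cost is therefore at least $\sum_iT(y_{i-1},y_i)$. We call this *splitting*.

On $\mathcal M$, chord length is comparable to $d$. Hence, for fixed $A$,
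$$\text{a path of cost at most }At\text{ has legs of }d\text{-length at most }Ct\,(n^{1/m}t)^{-(p-1)/p}.\tag{2}$$

**Lemma 4.1 (Homogeneous Model).**

*(a) We have $\chi\le1/2$. The function $\beta$ is bounded below and unbounded above, and $\beta(r+t)\le\beta(r)+\beta(t)+C$.*

*(b) Fix $s\in(\chi,1)$ and $\epsilon>0$. W.o.p. in $r$, all $x,y,z$ of norm at most $r^2$ satisfy*
$$T(x,y)\le T(x,z)+T(z,y)+r^\epsilon,\qquad|Y(x,y)|\le|x-y|^s+r^\epsilon.$$

*Proof.* See Appendix A. ∎

As in [GLMM], we compare with the homogeneous model in a chart and then de-Poissonize. They replace the density by its local extrema, which causes a relative error of order $t$. We keep the linear part of the density and show that a nearly optimal path averages it to its value at the midpoint.

**Proposition 4.2 (Metric Approximation).** *Fix $s\in(\chi,1)$. There are $C,t_0>0$ such that for $o\in\mathcal M$, $t\le t_0$ and $N=n^{1/m}t$, w.o.p. in $N$,*
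$$|\ell(x,y)-d(x,y)|\le Ct\,(t^2+N^{s-1})\quad\text{for all }x,y\in B(o,t),\tag{3}$$
$$\ell(x,y)\ge t/3\quad\text{for all }x\in B(o,t/2),\ y\notin B(o,t).\tag{4}$$
*The same holds with a Poisson process of intensity $n\nu$ in place of $\mathcal X_n$.*

*Proof.* We may assume that $N$ is large. We treat the Poisson case first.

*Coordinates.* The metric $\hat g=\rho^{2/m}g$ has volume measure $\nu$. In its normal coordinates at $o$, the density of $\nu$ is a smooth function $j(y)=1+O(|y|^2)$. Replace $y_1$ by $\int_0^{y_1}j(u,y_2,\dots,y_m)\,du$. In the resulting coordinates $z$, the measure $\nu$ is Lebesgue measure and $\hat g=I+O(|z|^2)$.

Choose a constant $A$ with $B(o,t)\subset\{|z|\le At\}$, and put $\mathsf B=\{|z|\le20At\}$. Write
$$\rho(z)^{-p/m}=\sigma\big(1+\zeta\cdot z+O(|z|^2)\big).$$
The squared chord length and $d^2$ are smooth and symmetric near the diagonal. Each therefore equals its metric tensor at the midpoint, applied to $z-z'$, up to $O(|z-z'|^4)$. We have $g=\rho^{-2/m}\hat g$ and $g_p=\rho^{-2p/m}\hat g$. So for $z,z'\in\mathsf B$, both ratios
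$$\frac{(\text{chord length})^p}{|z-z'|^p}\quad\text{and}\quad\frac{d(z,z')}{|z-z'|}\quad\text{equal}\quad\sigma\Big(1+\zeta\cdot\frac{z+z'}2+O(t^2)\Big).\tag{5}$$

Call $\mu^{-1}n^{(p-1)/m}|z-z'|^p$, computed in coordinates, the *flat cost* of a leg. Extend the process in the chart to a homogeneous process on $\mathbb R^m$. By Lemma 4.1(b) and scaling, w.o.p. the least flat cost between any two points of $\mathsf B$ is within $\xi=CtN^{s-1}$ of their Euclidean distance.

*Localization.* Let $x\ne y$ lie in $B(o,t)$. By splitting, a path of least flat cost stays in $\mathsf B$. Its flat cost is at most $3At$, so its true cost is at most $6\sigma At$.

A path of least true cost has short legs by (2). If it left $\mathsf B$, an initial piece inside $\mathsf B$ would have flat cost at least $17At$ and true cost above $8\sigma At$. Thus both optimal paths lie in $\mathsf B$ and have flat cost $O(t)$.

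*Averaging.* Let $z_0,\dots,z_l$ be either path, with flat leg costs $\tau_i$ and total flat cost $\tau$. Put $E=\tau-|x-y|\ge-\xi$ and $\theta_i=(\tau_1+\dots+\tau_i)/\tau$. Then
$$|z_i-x|\le\theta_i\tau+\xi,\qquad|z_i-y|\le(1-\theta_i)\tau+\xi.$$
It follows that
$$\begin{aligned}|z_i-(1-\theta_i)x-\theta_iy|^2&=(1-\theta_i)|z_i-x|^2+\theta_i|z_i-y|^2-\theta_i(1-\theta_i)|x-y|^2\\&\le\theta_i(1-\theta_i)(\tau^2+4\tau\xi-|x-y|^2)+\xi^2\le Ct(|E|+\xi).\end{aligned}$$
Moreover $\sum_i\tau_i(\theta_{i-1}+\theta_i)/2=\tau/2$. With $\kappa=1+\zeta\cdot\frac{x+y}2\in[\frac12,2]$, (5) shows that the true cost is
$$\sigma\kappa\tau+O\big(t^{3/2}(|E|+\xi)^{1/2}+t^3\big).$$
By (5) for $d$ and Young's inequality,
$$\big|\text{true cost}-d(x,y)-\sigma\kappa E\big|\le\tfrac14\sigma|E|+C(\xi+t^3).$$
The flat minimizer has $|E|\le\xi$, which gives the upper bound in (3). The true minimizer has $E\ge-\xi$, which gives the lower bound.

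*De-Poissonization.* The sample can be coupled to lie between Poisson processes of intensities $n(1\pm N^{s-1})\nu$. The coupling fails with probability at most $2e^{-cnN^{2s-2}}\le2e^{-cN^{2s}}$. Adding points can only shorten paths, so (3) holds for $\mathcal X_n$.

Finally, by (2), a path violating (4) has a vertex in $B(o,t)\setminus B(o,0.9t)$. This contradicts (3). ∎

## 5. Continuum Limits of Fermat Graph Laplacians

In this section $\delta$ is small and "w.o.p." refers to $R$. Note that $R^{-1}\le\delta$. The argument has four steps.

1. Lemma 5.1 encloses the poorly connected regions in small holes.
2. Lemma 5.2 estimates degrees and fluxes outside a sparse exceptional set.
3. Lemmas 5.3 and 5.4 rule out spurious small eigenvalues.
4. Lemma 5.5 shows that $\Delta_\Gamma f-\Delta f$ is $O(\delta)$ in the norm dual to $H^1$.

Block arguments and coarsened functions are standard tools on percolation clusters (Antal and Pisztora, 1996; Armstrong and Dario, 2018). The use of a dual norm follows the works on deterministic metrics cited in Section 1.

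### 5.1 Good Regions and Holes

Put $b=c_0h$ with $c_0=2^{-(p-1)/m}/100$, and let $Z$ be a maximal $b$-separated subset of $\mathcal M$. Couple $\mathcal X_n$ with a Poisson process $\mathcal P$ of intensity $n\nu/2$ so that $\mathcal P\subset\mathcal X_n$ w.o.p. Call $z\in Z$ *good* if both of the following hold, and *bad* otherwise:

- $B(z,b)$ contains at least $n\nu(B(z,b))/4$ points of $\mathcal P$;
- any two points of $B(z,4b)$ are joined by a path of cost at most $h$ with interior vertices in $\mathcal P\cap B(z,h)$.

Goodness depends only on $\mathcal P\cap B(z,h)$. It holds w.o.p., by Poisson concentration and Proposition 4.2 with $t=h$ and intensity $n\nu/2$.

If $z$ is good and $\mathcal P\subset\mathcal X_n$, then $\mathcal K_z=\mathcal X_n\cap B(z,4b)$ is a clique of $\Gamma$. The cliques of two good points at distance at most $2b$ share at least $cR^m$ vertices.

**Lemma 5.1.** *On an event $\Omega$ that holds w.o.p., there are finitely many disjoint compact sets, called holes, and a component $\mathcal G$ of $\Gamma$ with the properties below. Let $O$ be the complement of the interiors of the holes. For $y\in Z$, put $y^*=y$ if $y\in O$. Otherwise let $y^*$ be a net point within $b$ of the boundary of the hole containing $y$.*

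*(a) Every net point within $b$ of $O$ is good, and its clique lies in $\mathcal G$.*

*(b) For $z\in Z$, let $S_z$ be the union of $B(z,3h)$ and the holes meeting it. The vertices of $\mathcal G\cap B(z,3h)$ and the cliques $\mathcal K_{y^*}$, $y\in Z\cap B(z,3h)$, are all connected in $\Gamma$ within the $5b$-neighborhood of $S_z$.*

*(c) Every hole has diameter at least $b$. For $t\ge c_0$, the probability that $\Omega$ holds and a hole of diameter at least $th$ meets $B(z,3h)$ is at most $C_q(tR)^{-q}$.*

Lemma 5.2 will show that this component is w.o.p. the largest, which justifies the notation.

*Proof.* Let $U$ be the union of the balls $B(z,2b)$ over bad $z$, and let $\pi\le C_qR^{-q}$ be the largest probability of being bad. Consider a component of $U$ of diameter at least $th$. From each of its bad points starts a self-avoiding chain of $l\ge ct$ bad points, with steps at most $4b$.

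There are at most $C^l$ chains from a given start. Each contains at least $cl$ points more than $2h$ apart, and their states are independent. Hence, for fixed $A$ and $t\ge c_0$,
$$\mathbb P\big(\text{a component of }U\text{ of diameter}\ge th\text{ meets }B(z,Ath)\big)\le Ct^m\pi^{ct}\le C_q(tR)^{-q}.\tag{6}$$
Fix a small constant $r_0$, well below the injectivity radius of $g_p$. Let $\Omega$ be the event that $\mathcal P\subset\mathcal X_n$ and all components of $U$ have diameter at most $r_0$. By (6) it holds w.o.p.

*Construction of the holes.* A component $\mathcal C$ of $U$ lies in a ball $B(x,\operatorname{diam}\mathcal C)$. The complement of this ball is connected and has measure above $1/2$. Let $V$ be the component of $\mathcal M\setminus\mathcal C$ of measure above $1/2$, and call $H=\mathcal M\setminus V$ the hull of $\mathcal C$. It is compact, connected and contained in that ball.

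The open ball of radius $2r_0$ about $x$ is the union of two relatively closed connected sets, namely $H$ and the trace of $\overline V$. Since $\mathbb R^m$ is unicoherent, their intersection $\partial H$ is connected.

Two hulls are nested or disjoint. Indeed, if $\mathcal C'\cap V=\emptyset$ then $V\subset V'$, and symmetrically. In the remaining case $\mathcal C'\subset V$ and $\mathcal C\subset V'$, so the connected set $H$ lies in $V'$. We define the holes to be the maximal hulls. Summing (6) over dyadic values of $t$ gives (c).

*Connectivity.* A bad point is at distance at least $2b$ from $O$, which proves the first claim in (a). For a closed connected set $S$, define
$$S^\sharp=(S\cap O)\cup\bigcup_{H\cap S\ne\emptyset}\partial H\subset O,$$
where $H$ ranges over holes. This set is connected. To see this, take a locally constant function on $S^\sharp$. It is constant on each $\partial H$, so it extends by constants to a locally constant function on the connected set $S\cup\bigcup_{H\cap S\neq\emptyset}H$.

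The net points within $b$ of $S^\sharp$ are therefore linked by steps of length at most $2b$, and their cliques form a connected subgraph. Taking $S=\mathcal M$ defines $\mathcal G$ and completes (a).

For (b), take $S=B(z,3h)$. The cliques along $S^\sharp$ include every $\mathcal K_{y^*}$ in question and cover the vertices in $S\cap O$.

It remains to treat a vertex of $\mathcal G$ in a hole $H$. Since $\mathcal G$ is $(2r_0+2b)$-dense in $\mathcal M$, some path of $\Gamma$ leads from this vertex out of $H$. Replace each of its edges by an optimal Fermat path. The legs are again edges of $\Gamma$, and by (2) they have length at most $b$. The first vertex outside $H$ is thus within $b$ of $\partial H$, so it belongs to one of the cliques along $S^\sharp$. ∎

### 5.2 Estimates for Degrees and Fluxes

Normalize the functions $(d(x,Z)+b/2-d(x,z))_+$ to obtain a partition of unity $(\phi_z)_{z\in Z}$. Each $\phi_z$ is $C/h$-Lipschitz, is supported in $B(z,2b)$, and equals $1$ on $B(z,b/4)$. Let $I_z=\{i:x_i\in\mathcal G\cap B(z,2b)\}$.

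Fix a finite family $\mathcal F$ of smooth functions. For $f\in\mathcal F$, put $J_{ij}=J_f(x_i,x_j)$ if $x_i,x_j$ are adjacent in $\mathcal G$ and $d(x_i,x_j)\le2h$. Put $J_{ij}=0$ otherwise. Define
$$G_i=\frac2n\sum_jJ_{ij},\qquad F_{zy}=\frac1{n^2}\sum_{i,j}J_{ij}\phi_z(x_i)\phi_y(x_j),\qquad M_z(f)=\langle f,\phi_z\rangle,$$
and the population quantities
$$\bar F_{zy}=\iint_{d(x,x')\le h}J_f(x,x')\phi_z(x)\phi_y(x')\,d\nu\,d\nu,\qquad\bar M_z(f)=\int f\phi_z\rho_p\,d\nu.$$
Both $F_{zy}$ and $\bar F_{zy}$ vanish unless $d(z,y)\le3h$.

Call $z$ *typical* if the following hold, with sufficiently large constants:

- no hole meets $B(z,3h)$, and $\#I_z\le CR^m$;
- for $i\in I_z$, all neighbors of $x_i$ lie in $B(x_i,2h)$, and $|\mathbf m_i-\rho_p(x_i)|\le C\delta$;
- for $i\in I_z$, $y\in Z$ and $f\in\mathcal F$,
$$|G_i-\mathbf m_i\Delta f(x_i)|\le\frac{C\delta}h,\qquad|F_{zy}-\bar F_{zy}|\le C\delta h^{m-1},\qquad|M_z(f)-\bar M_z(f)|\le C\delta h^m.\tag{7}$$

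Only the constant in (7) depends on $\mathcal F$.

Let $t_z\ge4$ be the least power of two such that $B(z,t_zh)$ contains the $5b$-neighborhood of $S_z$ and all neighbors of the vertices in $I_z$. Let $N_z$ be the number of sample points in this ball. It contains a clique, so $N_z\ge cR^m$. Define
$$(w_z,\delta_z)=(1,\delta)\quad\text{for typical }z,\qquad w_z=\delta_z=N_z^3t_z^{m+1}\quad\text{otherwise}.$$
Counting terms shows that, for every $z$, (7) holds with $\delta_z$ in place of $\delta$. Likewise $\#I_z\le Cw_zR^m$, and $\mathbf m_i\le Cw_z$ for $i\in I_z$.

**Lemma 5.2.** *Each $z$ is typical w.o.p. For every fixed $k_0\ge1$, w.o.p.*
$$h^m\sum_{z\text{ atypical}}w_z^{k_0}\le R^{-2},\tag{8}$$
*and then $\#\mathcal G\ge(1-\delta)n$.*

*Proof.* By Lemma 5.1, w.o.p. no hole meets $B(z,3h)$, and then all vertices in $B(z,2b)$ belong to $\mathcal G$. Apply Proposition 4.2 with $t=4h$. For $i\in I_z$, it shows that $W_{ij}=\mathbf 1\{d(x_i,x_j)\le h\}$ unless $x_j$ lies in the shell $|d(x_i,\cdot)-h|\le C\delta h$. This shell has measure at most $C\delta h^m$.

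If $|\varphi|\le1$ and $\varphi$ is supported in a ball of radius $2h$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\frac1n\sum_j\varphi(x_j)-\int\varphi\,d\nu\Big|>\delta h^m\Big)\le2e^{-c\delta^2R^m}\le2e^{-cR^{2s}}.$$
Condition on $x_i$. Apply this bound to the indicator of the shell, and to the restrictions to $B(x_i,h)$ of
$$1,\qquad ch^{m+1}J_f(x_i,\cdot),\qquad ch^{m+1}J_f(x_i,\cdot)\phi_y.$$
The term $j=i$ contributes at most $1/n\le\delta h^m$. The union bound over $i$ costs a factor $n\nu(B(z,2b))\le CR^m$.

With (1), this gives the estimates for $\mathbf m_i$ and $G_i$. It also replaces the inner sums in $F_{zy}$ and $M_z$ by integrals, which are deterministic functions of $x_i$. One more application, to the sums over $i$, gives the remaining estimates. So $z$ is typical w.o.p.

Next use Lemma 5.1(c), and (4) at radius $\min\{th,t_0\}$. Since $t_zh\le C$, we obtain for $t\ge4$
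$$\mathbb P(\Omega,\ z\text{ atypical},\ t_z\ge t)\le C_q(tR)^{-q}.$$
The number of sample points in $B(z,th)$ has $l$-th moment at most $C_l(tR)^{ml}$. By Cauchy–Schwarz and summation over dyadic $t$,
$$\mathbb E[w_z^{k_0};\ \Omega,\ z\text{ atypical}]\le C_qR^{-q}.$$
Since $\#Z\le Ch^{-m}$, Markov's inequality gives (8).

A vertex outside $\mathcal G$ lies in a hole, hence within $b$ of an atypical point. By (8) there are at most $h^{-m}R^{-2}\le\delta n$ such vertices. ∎

### 5.3 Analysis of the Dirichlet Energy

Fix $1<\gamma_-<2<\gamma_+$ such that $W^{1,\gamma_-}(\mathcal M)$ embeds compactly in $L^{\gamma_+}(\mathcal M)$. From now on we work on $\Omega$ and assume (8) with
$$k_0=\max\Big\{2m,\ \frac{\gamma_-}{2-\gamma_-},\ \frac{\gamma_+}{\gamma_+-2}\Big\}.$$
In particular,
$$w_z^2\le h^{-1},\qquad h^m\sum_zw_z^{k_0}\le C,\qquad h^m\sum_z\delta_z^2w_z^2\le C\delta^2.\tag{9}$$

Given $u:\mathcal G\to\mathbb R$, let $v_z$ be its mean over $\mathcal K_{z^*}$, and set $v=\sum_zv_z\phi_z$. Then $\|v\|_{L^\gamma(\mathcal M)}^\gamma$ is comparable to $h^m\sum_z|v_z|^\gamma$. Define the local oscillation
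$$\Theta_z=\frac1n\sum_{i\in I_z}(u_i-v_z)^2+h^m\max_{y\in Z\cap B(z,3h)}(v_z-v_y)^2.$$

**Lemma 5.3 (Interpolation).** *With constants independent of $\mathcal F$,*
$$\sum_z\frac{\Theta_z}{w_z}\le Ch^2\mathcal E(u),\qquad\|\nabla v\|_{L^{\gamma_-}}^2\le C\mathcal E(u),\qquad\|u-v\|^2\le Ch\,\mathcal E(u),\qquad\|v\|\le C\|v\|_{L^{\gamma_+}}.$$

*Proof.* Let $\mathcal E_z$ be the part of $\mathcal E(u)$ coming from edges inside $B(z,t_zh)$.

Suppose first that $z$ is typical, so that $t_z=4$. The net points within $b$ of $B(z,3h)$ are good. For the clique $\mathcal K$ of any of them, with mean $\bar u$,
$$\frac1n\sum_{i\in\mathcal K}(u_i-\bar u)^2=\frac1{2n\#\mathcal K}\sum_{i,j\in\mathcal K}(u_i-u_j)^2\le Ch^2\mathcal E_z.$$
Cliques of net points at distance at most $2b$ share $cnh^m$ vertices. Their means therefore satisfy $h^m(\bar u-\bar u')^2\le Ch^2\mathcal E_z$. Chaining a bounded number of cliques gives $\Theta_z\le Ch^2\mathcal E_z$.

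Now let $z$ be atypical. By Lemma 5.1(b), any two vertices entering $\Theta_z$ are joined by a path of at most $N_z$ edges in $B(z,t_zh)$. The squared difference of their values is thus at most $CN_zn^2h^{m+2}\mathcal E_z$. Since $R^m\le CN_z$, we get $\Theta_z\le CN_z^3h^2\mathcal E_z$.

In both cases $\Theta_z/w_z\le Ch^2t_z^{-m-1}\mathcal E_z$. For every $x$,
$$\sum_zt_z^{-m-1}\mathbf 1\{d(x,z)\le t_zh\}\le\sum_z\max\{1,d(x,z)/h\}^{-m-1}\le C.$$
Summing over $z$ proves the first bound.

On $B(z,b)$ we have $|\nabla v|^2\le Ch^{-m-2}\Theta_z$. Hölder's inequality gives, with $\gamma=\gamma_-$,
$$\|\nabla v\|_{L^\gamma}^\gamma\le C\Big(\sum_z\frac{\Theta_z}{h^2w_z}\Big)^{\gamma/2}\Big(h^m\sum_zw_z^{\gamma/(2-\gamma)}\Big)^{1-\gamma/2}\le C\mathcal E(u)^{\gamma/2}.$$
Finally, convexity gives $\|u-v\|^2\le C\sum_zw_z\Theta_z$ and $\|v\|^2\le Ch^m\sum_zw_zv_z^2$. The last two bounds follow from (9) and Hölder's inequality. ∎

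**Lemma 5.4 (No Spurious Eigenvalues).** *Fix $\Lambda\ge1$. For every sufficiently large fixed $L$, if $f_1,\dots,f_L\in\mathcal F$ and $\delta$ is small, then:*

*(a) $\|v\|_{L^{\gamma_+}}\le C\|u\|_{H^1}$ for all $u$;*

*(b) $\mathcal E(u)\ge\Lambda\|u\|^2$ whenever $\langle u,f_j\rangle=0$ for all $j\le L$.*

*Proof.* For each $\eta>0$ and all large $L$, every $v\in W^{1,\gamma_-}$ satisfies
$$\|v\|_{L^{\gamma_+}}\le\eta\|\nabla v\|_{L^{\gamma_-}}+L\sum_{j\le L}\Big|\int vf_j\rho_p\,d\nu\Big|.$$
Otherwise, the compact embedding would produce a nonzero limit orthogonal to every $f_j$.

By (7) and (9), each integral is within $C\delta\|v\|_{L^2}$ of $\langle v,f_j\rangle$. By Lemma 5.3, the latter is within $C(h\mathcal E(u))^{1/2}$ of $\langle u,f_j\rangle$. For small $\delta$ we absorb these errors and obtain
$$\|v\|_{L^{\gamma_+}}\le C_0\eta\,\mathcal E(u)^{1/2}+2L\sum_{j\le L}|\langle u,f_j\rangle|,$$
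with $C_0$ independent of $\eta$ and $L$. This gives (a).

Under the hypothesis of (b), Lemma 5.3 now yields $\|u\|\le C(\eta+h^{1/2})\mathcal E(u)^{1/2}$, again with $C$ independent of $\eta$ and $L$. Choose $\eta$ small. ∎

For smooth $f$ define the residual $\mathcal R_f(u)=\mathcal E(f,u)-\langle\Delta f,u\rangle$.

**Lemma 5.5 (Weak Consistency).** *In the setting of Lemma 5.4, if $f,\Delta f\in\mathcal F$, then*
$$|\mathcal R_f(u)|\le C\delta\|u\|_{H^1}.$$
*If every net point is typical and $u$ is supported on $\alpha n$ vertices, the bound improves to $C\delta\alpha^{1/2}\|u\|_{H^1}$.*

*Proof.* An edge longer than $2h$ starts within $b$ of an atypical point. By (8), the contribution of such edges to $\mathcal E(f)$ is at most
$$\frac C{n^2h^m}\sum_{z\text{ atypical}}N_z^2t_z^2\le C\delta^2.$$
Their contribution to $\mathcal E(f,u)$ is therefore at most $C\delta\,\mathcal E(u)^{1/2}$.

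Since $J_{ij}=-J_{ji}$, the other edges contribute exactly
$$\frac1{n^2}\sum_{i,j}J_{ij}(u_i-u_j)=\frac1n\sum_iG_i\,(u_i-v(x_i))+\sum_{z,y}F_{zy}(v_z-v_y).$$
Similarly,
$$\langle\Delta f,u\rangle=\frac1n\sum_i\mathbf m_i\Delta f(x_i)\,(u_i-v(x_i))+\sum_zv_zM_z(\Delta f).$$
The population terms nearly cancel, because (1) gives
$$\sum_{z,y}\bar F_{zy}(v_z-v_y)=\int v(x)\,2\!\int_{B(x,h)}\!J_f(x,x')\,d\nu(x')\,d\nu(x)=\sum_zv_z\big(\bar M_z(\Delta f)+O(h^{m+2})\big).$$
Subtract and apply (7). Apart from the long edges, $|\mathcal R_f(u)|$ is at most
$$C\sum_z\delta_z\Big[\frac1{nh}\sum_{i\in I_z}|u_i-v_z|+h^{m-1}\max_{d(z,y)\le3h}|v_z-v_y|+h^m|v_z|\Big].\tag{10}$$
The bracket is at most $Cw_z^{1/2}h^{m/2-1}\Theta_z^{1/2}+h^m|v_z|$. By Cauchy–Schwarz, (10) is at most
$$C\Big(h^m\sum_z\delta_z^2w_z^2\Big)^{1/2}\Big[\Big(\sum_z\frac{\Theta_z}{h^2w_z}\Big)^{1/2}+\|v\|_{L^2}\Big]\le C\delta\|u\|_{H^1}.$$

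If all net points are typical, there are no long edges. Repeat the clique chaining of Lemma 5.3, now with $\sum_{i\in\mathcal K}|u_i-\bar u|\le(\#\mathcal K)^{-1}\sum_{i,j\in\mathcal K}|u_i-u_j|$. This bounds (10) by
$$C\delta\Big[\frac1{n^2h^{m+1}}\sum_{i,j}W_{ij}|u_i-u_j|+\frac1n\sum_i|u_i|\Big].$$
The two sums have at most $C\alpha n^2h^m$ and $\alpha n$ nonzero terms. Cauchy–Schwarz gives the second claim. ∎

### 5.4 Convergence of Eigenvalues

*Proof of Theorem 3.2.* Choose $k'$ with $\lambda_{k'}>\lambda_k$. Apply Lemma 5.4 with $\Lambda=2\lambda_{k'}+2$ and $L\ge k'$. Let $\mathcal F$ contain $f_j$, $\Delta f_j$ and $f_jf_l$ for $j,l\le L$. Summing the last estimate of (7) over $z$, and then using Lemma 5.5, gives
$$\langle f_j,f_l\rangle=\mathbf 1_{j=l}+O(\delta),\qquad\mathcal E(f_j,f_l)=\lambda_j\mathbf 1_{j=l}+O(\delta).\tag{11}$$
The min–max principle yields $\hat\lambda_j\le\lambda_j+C\delta$ for $j\le k'$.

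For the reverse inequality, let $F$ be the span of the restrictions of $f_1,\dots,f_L$ to $\mathcal G$. If $f\in F$ and $u\in F^\perp$, then Lemmas 5.4 and 5.5 give
$$|\mathcal E(f,u)|=|\mathcal R_f(u)|\le C\delta\|f\|\,\mathcal E(u)^{1/2}.$$
Therefore
$$\mathcal E(f+u)\ge\mathcal E(f)-C\delta^2\|f\|^2+(\lambda_{k'}+1)\|u\|^2.$$
The form on the right is block diagonal. By (11), its first $k'$ eigenvalues are $\lambda_j+O(\delta)$. The min–max principle gives $\hat\lambda_j\ge\lambda_j-C\delta$ for $j\le k'$. ∎

### 5.5 Convergence of Eigenvectors

*Proof of Theorem 3.3.* *Energy norm.* Let $\lambda\le\lambda_k$ be an eigenvalue and $I=\{l:\lambda_l=\lambda\}$. The preceding proof gives $|\hat\lambda_l-\lambda|\ge c(1+\hat\lambda_l)$ for $l\notin I$.

For $j\in I$, expand $f_j=\sum_lA_{jl}\psi_l$ on $\mathcal G$. Apply Lemma 5.5 to $u=\sum_{l\notin I}\operatorname{sign}(\hat\lambda_l-\lambda)A_{jl}\psi_l$. This gives
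$$c\|u\|_{H^1}^2\le\sum_{l\notin I}|\hat\lambda_l-\lambda|A_{jl}^2=\mathcal R_{f_j}(u)\le C\delta\|u\|_{H^1}.$$
Hence $\|f_j-\sum_{l\in I}A_{jl}\psi_l\|_{H^1}\le C\delta$. By (11), the matrix $(A_{jl})_{j,l\in I}$ is within $C\delta$ of an orthogonal matrix. Rotating the basis $(f_j)_{j\in I}$ accordingly proves the first claim.

*Pointwise consistency.* For a polynomial bandwidth, $\#Z$ is at most a power of $R$. So w.o.p. every net point is typical. Then $\mathcal G=\mathcal X_n$, the degrees are bounded above and below, and $\Delta_\Gamma f(x_i)=G_i/\mathbf m_i$. Adding $f$ to $\mathcal F$, we obtain the pointwise bound from (7).

*Supremum norm.* Since $h\le n^{-a_2}$, we can fix $\gamma\in(2,\gamma_+]$ with $n^{1-2/\gamma}h\le1$. Let $\|\cdot\|_\gamma$ denote the $L^\gamma$ norm of the empirical measure. Lemmas 5.3 and 5.4 give the Sobolev inequality
$$\|u\|_\gamma\le C\|v\|_{L^{\gamma_+}}+Cn^{1/2-1/\gamma}\|u-v\|\le C\|u\|_{H^1}.$$

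We now use the truncation method of De Giorgi and Stampacchia (Stampacchia, 1965). Put $e=f_j-\psi_j$ and $K=\max|e|$. We may assume $K\ge\delta$ and, after changing signs, $K=\max e$. For every $u$,
$$\mathcal E(e,u)=\hat\lambda_j\langle e,u\rangle+(\lambda_j-\hat\lambda_j)\langle f_j,u\rangle+\mathcal R_{f_j}(u).$$
For $t\ge0$ take $u=(e-t)_+$, and let $\alpha(t)$ be the fraction of vertices where $e>t$. The second part of Lemma 5.5 gives
$$\|u\|_{H^1}^2\le\mathcal E(e,u)+\langle e,u\rangle\le CK\alpha(t)^{1/2}\|u\|_{H^1}.$$
By the Sobolev inequality, $(t'-t)\alpha(t')^{1/\gamma}\le CK\alpha(t)^{1/2}$ for $t'>t$.

The numbers $\alpha_l=\alpha\big(K(\frac34-2^{-l-2})\big)$ thus satisfy $\alpha_{l+1}\le C2^{l\gamma}\alpha_l^{\gamma/2}$. Since $\gamma>2$, they would tend to zero if $\alpha_0$ were below a constant $c>0$. But $\alpha_l\ge1/n$, so $\alpha_0\ge c$. It follows that $K^2\le C\|e\|^2\le C\delta^2$. ∎

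## 6. Optimality of the Eigenvalue Rate

We show that two effects lower $\hat\lambda_2$. Finite differences lower it by order $h^2$. In addition, Fermat balls are on average smaller than the time constant predicts.

*Proof of Theorem 3.4.* The graph quantities below are bounded by powers of $n$, so exceptional events contribute $O(n^{-q})$ to their expectations. The upper bound thus follows from Theorem 3.2. For the lower bound, fix $s\in(\chi,\frac{1+\chi}2)$ and write $\lambda=\lambda_2=4\pi^2$.

*Step 1: reduction to the volume of a Fermat ball.* Consider the test functions $\varphi_l(x)=e^{2\pi\mathrm ix^{(l)}}$ for $l\le m$. By (11), w.o.p.
$$\|\varphi_l\|^2=\|1\|^2=1+O(\delta),\qquad\langle\varphi_l,1\rangle=O(\delta),\qquad\mathcal E(\varphi_l)=\lambda+O(\delta).$$
Project out the constants and average the Rayleigh quotients over $l$. This gives
$$\hat\lambda_2-\lambda\le\frac1m\sum_l\mathcal E(\varphi_l)-\lambda\|1\|^2+C\delta^2=\frac1{\omega_mn^2h^m}\sum_{i,j}W_{ij}\Psi(x_j-x_i)+C\delta^2,$$
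where
$$\Psi(y)=\frac{m+2}{mh^2}\sum_l(2-2\cos2\pi y_l)-\lambda.$$
By Taylor expansion, the mean of $\Psi$ over $B(0,h)$ is $-\frac{\lambda^2h^2}{4(m+4)}+O(h^4)$. On the shell $\big||y|-h\big|\le C\delta h$ we have $\Psi=2\lambda/m+O(\delta)$.

Let $\mathcal B$ be the set of points reached from $0$ at cost at most $h$ through $x_3,\dots,x_n$. By Proposition 4.2, w.o.p. it differs from $B(0,h)$ only within the shell. Translation invariance gives $\mathbb E[W_{12}\Psi(x_2-x_1)]=\mathbb E\int_{\mathcal B}\Psi$. The diagonal terms contribute $O(R^{-m})=O(\delta^2)$. Hence
$$\mathbb E\hat\lambda_2-\lambda\le-\frac{\lambda^2h^2}{4(m+4)}+\frac{2\lambda}m\Big(\frac{\mathbb E\nu(\mathcal B)}{\omega_mh^m}-1\Big)+C\delta^2.\tag{12}$$

*Step 2: comparison with the homogeneous model.* Put $V(t)=\mathbb E\operatorname{vol}\{y:T(0,y)\le t\}$. W.o.p. the sample is contained in a Poisson process of intensity $n'=n(1+(nh)^{-1/2})$, and paths from $0$ of cost at most $h$ stay in $B(0,2h)$.

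By (2), the flat and chord lengths of their legs have ratio $1+O(h^2R^{-2(p-1)/p})$. Also $R(nh)^{-1/2}\le h^{1/2}\to0$. Rescaling space by $n'^{1/m}$ therefore gives
$$\frac{\mathbb E\nu(\mathcal B)}{\omega_mh^m}\le\frac{V(R'_n)}{\omega_mR^m}+O(n^{-q}),\qquad R'_n=R\big(1+Ch^2R^{-2(p-1)/p}\big)+1.\tag{13}$$
Note that $R'_n\to\infty$ and $R'_{n+1}-R'_n\to0$.

*Step 3: a volume deficit.* By Lemma 4.1(a), there is a sequence $r\to\infty$ along which $\beta(r)\to\infty$ and $\beta(r)\ge r^{\chi-o(1)}$.

Fix a smooth probability density $\omega$ supported in $[1/3,2/3]$ and symmetric about $1/2$. Put
$$\omega^r(t)=r^{-1}\omega(t/r),\qquad\Xi(u)=\int_u^\infty t^{1-m}\omega^r(t)\,dt.$$
By Fubini's theorem,
$$\int\big(V(t)-\omega_mt^m\big)t^{1-m}\omega^r(t)\,dt=\int_{\mathbb R^m}\mathbb E\big[\Xi(T(0,y))-\Xi(|y|)\big]\,dy.$$
Lemma 4.1(b) gives $\mathbb P(T(0,y)\le\frac23|y|)\le C_q|y|^{-q}$, so the region $|y|>r$ is negligible. For $|y|\le r$ we have $\mathbb EY(0,y)^2\le Cr^{2s}$. Since $|\Xi''|\le Cr^{-m-1}$, Taylor's formula shows that the right side equals
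$$-m\omega_m\int\beta(t)\,\omega^r(t)\,dt+O(r^{2s-1}).$$
Now $\beta(t)+\beta(r-t)\ge\beta(r)-C$, so by symmetry the last integral is at least $\beta(r)/2-C$. Also $2s-1<\chi$. For large $r$ in our sequence, there is therefore $t\in[r/3,2r/3]$ with
$$V(t)\le\omega_mt^m\Big(1-\frac{m\beta(r)}{3t}\Big).$$

*Step 4: conclusion.* Choose $n$ with $t-1\le R'_n\le t$. Then $t/R\le1+o(h^2)+2/R$, and $V(R'_n)\le V(t)$. Moreover $\delta^2=o(h^2+\beta(r)/R)$. Combining these facts with (12) and (13) gives, along the resulting sequence of $n$,
$$\lambda-\mathbb E\hat\lambda_2\ge c\Big(h^2+\frac{\beta(r)}R\Big)\ge c\big(h^2+R^{\chi-1-o(1)}\big).$$
This is the required lower bound. ∎

## 7. Conclusions and Future Work

The best eigenvalue exponent for Fermat graph Laplacians with bandwidth $n^{-a}$ is $\frac{2(1-\chi)}{(3-\chi)m}$. Improving the explicit exponent $\frac2{5m}$ is therefore equivalent to improving the bound $\chi\le1/2$. In the plane, the predicted value $\chi=1/3$ would give the rate $n^{-1/4}$.

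Our lower bound concerns eigenvalues, and we do not know whether the eigenvector and pointwise rates are optimal. Unlike [GLMM], we have not tracked the dependence of constants on the geometry, and our failure probabilities are superpolynomial rather than stretched exponential. It would also be useful to treat manifolds with boundary and other normalizations of the Laplacian.

## Appendix A. The Homogeneous Model: Proof of Lemma 4.1

Let $\hat x$ be the point of $Q$ nearest to $x$. Then $T_*(x,y)=T(\hat x,\hat y)$ satisfies the triangle inequality. We use two results from the literature, valid for $m\ge2$ and $p>1$.

- **Howard and Newman (2001, Theorem 2.2).** For every small $\epsilon>0$ there are $c,C>0$ with $\mathbb P(|T_*(0,re_1)-r|>r^{1/2+\epsilon})\le Ce^{-r^c}$.
- **Nakajima (2020).** The function $r\mapsto\mathbb ET_*(0,re_1)-r$ is unbounded above. We need this only for Theorem 3.4 in the case $\chi=0$.

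The main task is to control the random fluctuations by the exponent of the mean. Comparisons between random and non-random fluctuations appear in Auffinger et al. (2015), Basu et al. (2023) and Alexander (2024). Slab decompositions and extended endpoints, as in Section A.3, are also used by Armstrong and Bou-Rabee (2026). We give a full proof of the form needed here.

### A.1 Endpoints and Localization

Fix $A$ with $2(A+1)^p\le(2A)^p$. Let $\eta_x$ be the least integer $\eta\ge1$ such that every ball of radius $\eta$ centered within $A\eta$ of $x$ meets $Q$. Then $\mathbb P(\eta_x>j)\le Ce^{-cj^m}$, and w.o.p. $\eta_x\le\log r$ for all $|x|\le2r^2$.

Suppose the first leg of a path from $x$ is longer than $2A\eta_x$. Insert a point of $Q$ within $\eta_x$ of the point at distance $A\eta_x$ along that leg. By the choice of $A$ and convexity, the cost does not increase. Once the first leg has length at most $2A\eta_x$, moving $x$ to $\hat x$ costs at most $C\eta_x^p$.

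Do the same at $y$. Conversely, one can append the legs $x\hat x$ and $\hat yy$ to a path from $\hat x$ to $\hat y$. Hence
$$|T(x,y)-T_*(x,y)|\le C(\eta_x^p+\eta_y^p).$$
This gives the approximate triangle inequality in (b). Subadditivity gives $\mathbb ET_*(0,re_1)\ge r$, so the assertions about $\beta$ in (a) follow as well.

Let $\chi_*$ be the infimum of those $s>0$ for which $|Y(0,re_1)|\le r^s$ w.o.p. We always have $|Y(x,y)|\le C(1+|x-y|)^p$, so $\chi\le\chi_*\le1/2$.

The second inequality of (b) holds for every $s\in(\chi_*,1)$. To see this, take a union bound over pairs of lattice points at least $r^{\epsilon/(2p)}$ apart, and use the deterministic bound for closer pairs. Rounding to the lattice changes $Y$ by at most $C\log^pr$.

It remains to prove $\chi_*\le\chi$. Suppose that $\chi<\chi_*$, and let $s\in(\chi_*,0.51]$. Consider the ellipsoid
$$\mathsf E(x,y)=\{z:|z-x|+|z-y|\le|x-y|+9|x-y|^s\}.$$
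It lies within $C|x-y|^{(1+s)/2}$ of the segment $[x,y]$. Let $Y^\circ(x,y)$ be $Y(x,y)$ computed from $Q\cap\mathsf E(x,y)$ alone.

By splitting and the uniform bound just proved, a path that touches $\partial\mathsf E(x,y)$ costs more than $T(x,y)+1$. This is the confinement argument of Newman and Piza (1995). So w.o.p. $Y=Y^\circ$ for all $x,y$ of norm at most $r^{1.2}$ with $|x-y|\ge r^{1/2}$.

### A.2 Typical Fluctuations

Choose $\kappa\in(0,0.1]$ with $(1+\kappa)\chi<\chi_*$. Put $L=r^{1+\kappa}$ and $w=C_1r^{(1+s)/2}$, with $C_1$ large. In a coordinate plane, consider the two routes
$$(-L,0),\quad(-r^{0.9},\pm w),\quad(0,\pm w),\quad(r,\pm w),\quad(r+r^{0.9},\pm w),\quad(L,0).$$
Each has length at most $2L+Cw^2/L$.

The ellipsoids of the two middle segments are disjoint from each other. They are also disjoint from those of the four outermost segments, because $L^{(1+s)/2}=o(r^{0.9})$. Let $Y_\pm$ be the values of $Y^\circ$ on the middle segments, and follow the route with the smaller value. This choice is independent of $Y^\circ$ on the outermost segments.

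Taking expectations in the approximate triangle inequality gives
$$\beta(2L)\le\mathbb E\min(Y_+,Y_-)+2\sup_{t\le2L}|\beta(t)|+Cr^{0.9s}+Cr^{s-\kappa}.$$
Since $Y_\pm$ are independent with the same law, Jensen's inequality gives
$$\mathbb E\min(Y_+,Y_-)=\mathbb EY_+-\tfrac12\mathbb E|Y_+-Y_-|\le\mathbb EY_+-\tfrac12\mathbb E|Y_+-\mathbb EY_+|.$$
Take $s$ close enough to $\chi_*$ that $0.9s<\chi_*$ and $s-\kappa<\chi_*$. We obtain a fixed $c_1\in(0,\chi_*/3)$ such that
$$\mathbb E|Y(0,re_1)|\le Cr^{\chi_*-3c_1}\quad\text{for all large }r.\tag{14}$$

### A.3 From Typical to Overwhelming Probability

Put $\alpha=c_1/(4m)$ and $\kappa'=\alpha\chi_*$, and let $s\in(\chi_*,0.51]$ again be arbitrary. Write a large length as $N=Kr$, where $K$ is an integer comparable to $r^{\kappa'}$.

Let $P_j$ be the disc of radius $CN^{(1+s)/2}$ centered at $jre_1$ and orthogonal to $e_1$. Define
$$X_j=\max\Big\{0,\ Y^\circ(jre_1,(j+1)re_1),\ \sup_{z\in P_j,\,z'\in P_{j+1}}\big(-Y^\circ(z,z')\big)\Big\}.$$
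W.o.p., for any fixed $\epsilon>0$,
$$|Y(0,Ne_1)|\le\sum_{j<K}X_j+Kr^\epsilon,\qquad\max_jX_j\le Cr^s.\tag{15}$$
The upper bound on $Y$ is the approximate triangle inequality. For the lower bound, split an optimal path at its first visits to the intermediate hyperplanes; these visits lie in the discs. The $X_j$ with indices of the same parity depend on disjoint slabs, so they are independent.

We claim that
$$\mathbb P\big(X_j>Cr^{(1-\alpha)s}\big)\le Cr^{-c_1}.\tag{16}$$
Place a net of mesh $r^{(1+s)/2-\alpha}$ in each disc. There are at most $C(Kr^\alpha)^{2(m-1)}\le Cr^{c_1}$ pairs of net points in $P_j\times P_{j+1}$. For each pair, extend the segment joining them by $r^{1-\alpha}$ at both ends, and call the new endpoints $x,x'$.

By (14) and Markov's inequality, all these segments satisfy $|Y(x,x')|\le r^{\chi_*-c_1}$, except with probability $Cr^{-c_1}$. The same holds for the segment from $jre_1$ to $(j+1)re_1$.

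Given $z\in P_j$ and $z'\in P_{j+1}$, take the nearest pair of net points. The polygon $x,z,z',x'$ is longer than $[x,x']$ by at most $Cr^{s-\alpha}$. The approximate triangle inequality then gives
$$-Y(z,z')\le-Y(x,x')+Y(x,z)+Y(z',x')+Cr^{s-\alpha}\le Cr^{(1-\alpha)s}.$$
This proves (16).

Since $Kr^{-c_1}\le Cr^{-c_1/2}$, independence shows that w.o.p. at most $2\lceil\log r\rceil$ of the $X_j$ exceed the threshold in (16). Also $\kappa'\le\alpha s$. By (15), w.o.p.
$$|Y(0,Ne_1)|\le Cr^s\log r+CKr^{(1-\alpha)s}\le CN^{s/(1+\kappa')}\log N.$$
Thus $\chi_*\le s/(1+\kappa')$. The number $\kappa'>0$ does not depend on $s$, so letting $s\downarrow\chi_*>0$ gives a contradiction. Hence $\chi_*=\chi$, which completes the proof of Lemma 4.1. ∎
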